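# Sharp Neighbourhood Thresholds for Identifiability in Graph-Based Semi-Supervised Learning with Nonignorable Nonresponse

Claude

*Autonomous unpublished manuscript*

## Abstract

When the chance that a vertex is labelled depends on its label, the observed data need not determine the outcome model. The main theorem of Zhou et al. (2019) asserts identifiability of their graph model for categorical outcomes, and for Gaussian outcomes given an instrument. We show that the categorical assertion is false as stated, and replace it by a sharp theorem for networks that end in a sum over neighbours. No instrument is needed, the hidden layers are arbitrary, and the features may all be binary. With $K$ classes, the model is identifiable if, at one vertex, every log odds depends on $\max\{5,2K\}$ branches of the neighbourhood. For an arbitrary outcome space and an unknown nonconstant tilt, six branches in the response score leave at most one rival model, which is explicit. Both thresholds are optimal. We also prove a stability bound that does not depend on the size of the fitted network.

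## 1 Introduction

Labels on a graph are often missing for reasons related to their values. Zhou et al. [1] describe this by a Graph-based joint model with Nonignorable Missingness (GNM), which pairs a graph neural network for the outcome with a logistic response mechanism. Their Theorem 3.1 asserts identifiability for categorical outcomes whenever the outcome network is nonconstant. For continuous outcomes it assumes normal errors, a tilt linear in the outcome, and an instrument. Example 1 below contradicts the first assertion.

The usual route to identification is an instrument, together with a completeness or similar condition [3, 4, 5, 6]. On a graph, the features of the neighbours can play this role only if they do not affect labelling. Without instruments, Miao, Ding and Geng [7] treat Gaussian outcomes with a linear tilt, and exhibit the sign ambiguity that reappears below. Hu, Yu and Li [8] treat binary outcomes with linear logits. Products of two linear logistic models are identified in [9, 10]. These two results need a continuous covariate, and [10] notes that purely binary designs are not covered. Finite designs are studied in [11] for logistic regression with constant misclassification rates, and additive structure is used for positive-unlabeled data in [12].

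In this paper, identification comes from the sum in the last layer of the network. The contributions are as follows.

- For $K$ classes, we find the exact number of branches, $\max\{5,2K\}$, that guarantees identifiability. The condition concerns only the outcome model, and the response may depend on all the same features.
- For general outcomes, we remove the instrument, normality and linearity of the tilt together. With six branches we obtain a necessary and sufficient condition, and with five that condition is no longer sufficient.
- We bound the error in the full law by a constant times the error in the observed law, uniformly over depths, widths and activations.

The identifiability results hold at every parameter satisfying the conditions, with no genericity assumption.

The use of product structure for identification follows [15, 16]. Lemma 1(a) is a form of the splitting theorem of Lovitz and Petrov [13], and we prove it by a dimension count of the kind used in [14]. The example in Theorem 3.2(i) adapts the classical one for binomial mixtures [15].

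## 2 Model Description

Let $G=(V,E,A)$ be a weighted graph. We use the following notation.

(i). Each vertex $u$ has an observed feature $x_u$ in an arbitrary set, and $\mathbf x=(x_u)_{u\in V}$.

(ii). The outcome $y_i$ takes values in a measure space $(\mathcal Y,\nu)$ and has density
$$f_i(y\mid\mathbf x)\propto\exp\{\eta_i(y,\mathbf x)\}.\tag{1}$$

(iii). The outcome is observed when $r_i=1$. The pairs $(y_i,r_i)$ are independent given $\mathbf x$. With $\sigma(t)=1/(1+e^{-t})$,
$$\pi_i(y,\mathbf x)=P(r_i=1\mid y_i=y,\mathbf x)=\sigma\{b_i(y,\mathbf x)\},\qquad b_i(y,\mathbf x)=a_i(\mathbf x)+\phi(y).\tag{2}$$
Both the score $a_i$ and the measurable tilt $\phi$ are unknown.

(iv). The networks end in a sum. That is, $\eta_i(y,\cdot)$ and $a_i$ have the form $\sum_{S\in\mathcal S_i}m_S(\mathbf x_S)$, where $\mathcal S_i$ is a given family of vertex sets and the functions $m_S$ are arbitrary. For the $L$-layer GCN of [2], $\mathcal S_i$ consists of the balls of radius $L-1$ around $i$ and its neighbours.

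(v). Vertices $u_1,\dots,u_d$ are **branches** at $i$ if no member of $\mathcal S_i$ contains two of them. For one layer, all neighbours of $i$ are branches. For two layers in a tree, one may take one second neighbour behind each neighbour.

In [1], the density (1) is multinomial logit or Gaussian, $a_i$ depends only on $x_i$, and $\phi$ is linear. The outcome network there need not satisfy (iv).

Fix a vertex, $d$ branches, and the features of all other vertices. Drop the index $i$, and write $x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ for the branch features. By (iv), $\eta(y,\cdot)$ and $a$ are **additive**, meaning of the form $\ell(x)=\sum_j\ell_j(x_j)$. Branch $j$ is **active** for $\ell$ if $\ell_j$ is nonconstant, and $\#\ell$ denotes the number of active branches.

The parameter $\theta=(\eta,a,\phi)$ ranges over all such triples. With $K\ge2$ classes we write $\eta_k,\phi_k,b_k,\pi_k$ and $p_k=f(k\mid\cdot)$.

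## 3 Estimation

We first determine when the observed law fixes the model, and then how errors in that law propagate. Proofs are in the Supplementary Material.

### 3.1 Identifiability

The observed law is described by $g=f\pi$. Since $1/\pi=1+e^{-b}$,
$$e^{-a(x)}\int g(y,x)e^{-\phi(y)}\,d\nu=1-\int g(y,x)\,d\nu,\qquad f=g\,(1+e^{-b}).\tag{3}$$
Thus $g$, together with $\phi$ up to an additive constant, determines $f$ and $\pi$. Conversely, for $K$ classes, (3) fits every tilt to the same $g$ if $\eta$ and $a$ are unrestricted. Some structure is therefore necessary.

**Definition 3.1.** *Two parameters are equivalent if they have the same $f$ and $\pi$. A parameter $\theta$ is identifiable if every $\theta'$ with $g'=g$ is equivalent to it.*

This is the prediction equivalence of [1], except that intercepts are not separated from network outputs. Equality and constancy in $y$ are understood $\nu$-almost everywhere.

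**Example 1.** Let $H(\mathbf x)$ be the output of any nonconstant network, and take three classes with
$$p\propto(2,e^H,1),\quad\pi=(\tfrac13,\tfrac12,\tfrac23),\qquad\text{or}\qquad p'\propto(1,e^H,2),\quad\pi'=(\tfrac23,\tfrac12,\tfrac13).$$
The response logits are $\pm(k-2)\log2$, so both models satisfy the hypotheses of the categorical part of [1, Theorem 3.1]. Yet $p_k\pi_k=p'_k\pi'_k$ for every $k$.

**Theorem 3.1.** *Consider the following conditions.*

*(A1) There are $K$ classes, and $\#(\eta_k-\eta_l)\ge\max\{5,2K\}$ for all $k\ne l$.*

*(A2) The tilt $\phi$ is nonconstant and $\#a\ge6$.*

*(A3) $\int f(y\mid x)e^{b(y,x)}d\nu\ne1$ for at least one $x$.*

*(i) Under (A1), $\theta$ is identifiable.*

*(ii) Under (A2), for any outcome space, $\theta$ is identifiable if and only if (A3) holds. If (A3) fails, the only other model with the same observed law is $(f',b')=(fe^b,-b)$.*

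Under (A2), Condition (A3) holds if, at a single $x$, every outcome is labelled with probability at most $1/2$. This is the usual situation in semi-supervised classification. By Jensen's inequality, it also holds if $P(r=1\mid x)\ge1/2$ at a single $x$.

**Theorem 3.2.** *Both thresholds are optimal, already for binary features.*

*(i) For every $K\ge2$ there is a nonidentifiable $\theta$ with $\#(\eta_k-\eta_l)=\max\{5,2K\}-1$ for all $k\ne l$.*

*(ii) There is a nonidentifiable $\theta$ with 33 classes, nonconstant $\phi$ and $\#a=5$ that satisfies (A3).*

The tilt is shared by all vertices, and (3) needs no additivity. Hence one vertex suffices for the whole graph.

**Corollary 3.3.** *Suppose that (A1), or (A2) and (A3), hold at one vertex for one value of the remaining features. Then $f_i$ and $\pi_i$ are identified at every vertex and for every $\mathbf x$.*

The experiments of [1] apply an activation and a linear map after the last sum. Part (i) extends to this case if the features range over open sets, the summands are continuous, and the final map is piecewise affine, as with ReLU. Indeed, for any two such models, an open box is covered by finitely many closed sets on each of which all the final maps are affine. One of these sets contains a smaller open box, and both models are additive there. It therefore suffices that (A1) hold on every open sub-box of some box.

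Our results rely on the logistic link, and they do not cover attention in the last layer. For Gaussian outcomes with a linear tilt, the results of [7] need no additivity and are not superseded.

### 3.2 Stability of Estimation

Consider $K$ classes and normalize $\eta_1=\phi_1=0$. Let $\Theta_B$ be the set of measurable parameters with all $|\eta_k|,|a|,|\phi_k|\le B$. Let $\mu$ be a product probability measure on $\mathcal X$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm.

**Theorem 3.4.** *Let $\theta\in\Theta_B$ have nonconstant $\phi$. Suppose that six components of $a$ are not almost surely constant, and that the inequality in (A3) holds with positive probability. Then there is $C=C(\theta,B,\mu)$ such that every $\theta'\in\Theta_B$ satisfies*
$$|\phi'-\phi|+\|p'-p\|+\|\pi'-\pi\|\le C\,\|g'-g\|.$$

Estimating $g$ is a fully observed classification problem, with "unlabelled" as an extra class. Any $L^2(\mu)$ rate attained for it within $\Theta_B$ therefore carries over to $\phi$, $p$ and $\pi$, however the network grows.

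# Supplementary Material: Theorem Proofs

## S.1 Lemmas and proofs

A **product function** is the exponential of an additive function. A **cube** is obtained by keeping two values in some branches and fixing the other branches.

Consider an identity
$$\sum_{i=1}^nc_ie^{\ell_i}=0\quad\text{on }\mathcal X,\qquad c_i\ne0,\quad\ell_i\text{ additive}.\tag{4}$$
At branch $j$, put terms $i$ and $i'$ in the same group when $j$ is inactive for $\ell_i-\ell_{i'}$. The identity **splits** at $j$ if each group sums to zero identically. It is **minimal** if no proper nonempty subsum vanishes identically. Every identity can be partitioned into minimal ones.

**Lemma 1.** *(a) Identity (4) fails to split at no more than $n-2$ branches. In particular, if it is minimal, then $\#(\ell_i-\ell_{i'})\le n-2$ for all $i,i'$.*

*(b) Suppose that $\mathcal X=\{0,1\}^{n-2}$ and (4) splits nowhere. Let $\lambda_j\in\mathbb R^n$ list the exponentials of the increments of the $\ell_i$ in branch $j$. Then $1,\lambda_j,\lambda_k,\lambda_j\lambda_k$ are linearly dependent for $j\ne k$, where products are entrywise.*

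*(c) Let $t,t'$ be product functions on a cube of dimension at least three. Suppose that $t$ depends on every coordinate, $t'$ is nonconstant, and $1,t,t',tt'$ are linearly dependent. Then $t'$ is proportional to $t$ or to $1/t$.*

**Proof:** Absorbing constants into the $c_i$, write $\ell_i=\sum_j\ell_{ij}(x_j)$ with all components zero at a fixed base point. Put $\lambda_j(\xi)=(e^{\ell_{ij}(\xi)})_{i\le n}$. Let $W_k$ be the span of all products $\lambda_1(x_1)\cdots\lambda_k(x_k)$. Then
$$\mathbb R\cdot1=W_0\subseteq W_1\subseteq\dots\subseteq W_d\subseteq c^\perp.$$

Suppose that $W_k=W_{k-1}$. Multiplication by any $\lambda_k(\xi)$ then preserves $W_k$, and hence $W_d$. The indicator of a group at $k$ is a polynomial in finitely many $\lambda_k(\xi)$, so multiplication by it also preserves $W_d$. Since $W_d\subseteq c^\perp$, the identity splits at $k$.

The dimension therefore increases at each branch where the identity does not split. It starts at $1$ and ends at most at $n-1$, which proves (a). In (b), every increase must equal one. Thus $\dim W_2=3$ for every ordering of the branches.

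In (c), the dependence has at most four terms, so it splits at some coordinate. That coordinate separates $1$ from $t$, and $t'$ from $tt'$. Hence one of $1,t$ is proportional to one of $t',tt'$. Since $t'$ is nonconstant, the claim follows. ∎

Define
$$L_\psi(\alpha)=\log\cosh(\alpha+\psi)-\log\cosh(\alpha-\psi),$$
which is odd in each of $\alpha$ and $\psi$. For two outcomes $y_0,y_1$, set
$$\alpha=\{b(y_1,\cdot)+b(y_0,\cdot)\}/4,\qquad\psi=\{\phi(y_1)-\phi(y_0)\}/4.$$
Since $\sigma(b)=e^{b/2}/\{2\cosh(b/2)\}$,
$$\log\frac{g(y_1,\cdot)}{g(y_0,\cdot)}=\eta(y_1,\cdot)-\eta(y_0,\cdot)+2\psi-L_\psi(\alpha).\tag{5}$$
Consequently, $g=g'$ implies that
$$L_\psi(\alpha)-L_{\psi'}(\alpha')\ \text{ is additive.}\tag{6}$$
In Lemmas 2 and 3, $\alpha,\alpha'$ are any additive functions and $\psi,\psi'$ are constants.

**Lemma 2.** *Assume (6) with $\psi\ne0$. If $\#\alpha\ge3$, then $\psi'\neq0$ and every branch active for $\alpha$ is active for $\alpha'$. If $\#\alpha=2$ and $\psi'=0$, then $\alpha$ has mean zero on each two-dimensional cube on which it has two active branches.*

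**Proof:** Take two values of branch $j$ between which $\alpha$ has increment $v\ne0$. We have
$$L_\psi(\alpha+v)-L_\psi(\alpha)=\log\frac{\cosh(2\alpha+v)+\cosh(v+2\psi)}{\cosh(2\alpha+v)+\cosh(v-2\psi)},$$
which is strictly monotone in $|2\alpha+v|$. If $\psi'=0$ or $j$ is inactive for $\alpha'$, then (6) makes $|2\alpha+v|$ constant in the other branches. Two further active branches would give three values of $2\alpha+v$, which is impossible. With one further active branch, the two values are opposite, and so the mean of $\alpha$ is zero. ∎

**Lemma 3.** *Assume (6) on $\{0,1\}^6$, with $\psi\ne0$ and $\#\alpha=6$. Then $(\alpha',\psi')=\pm(\alpha,\psi)$.*

**Proof:** Write the additive function in (6) as $-2\ell$, so that
$$e^{\ell}\cosh(\alpha+\psi)\cosh(\alpha'-\psi')=e^{-\ell}\cosh(\alpha-\psi)\cosh(\alpha'+\psi').\tag{7}$$
Let $v_j,v'_j,m_j$ be the increments of $\alpha,\alpha',\ell$. By Lemma 2, $v_jv'_j\ne0$ for every $j$. In Steps 1 and 2 we suppose that $\ell$ is nonconstant and derive a contradiction.

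*Step 1: the six branches have the same increments up to sign.* Expanding (7) gives an identity with eight terms,
$$\sum_{\epsilon\in\{\pm1\}^3}\epsilon_3\,e^{\epsilon_3(\epsilon_1\psi-\epsilon_2\psi')}\,e^{\epsilon_1\alpha+\epsilon_2\alpha'+\epsilon_3\ell}=0.\tag{8}$$
At any branch, the group with the largest increment consists of one term, or of two terms whose ratio is a constant multiple of $e^{2\ell}$. It cannot sum to zero identically, so (8) splits nowhere.

By Lemma 1(b), $1,\lambda_j,\lambda_k,\lambda_j\lambda_k$ are dependent, where
$$\lambda_j(\epsilon)=\exp(\epsilon_1v_j+\epsilon_2v'_j+\epsilon_3m_j).$$
These are product functions of $\epsilon$ on a three-dimensional cube. Choose $j$ with $m_j\ne0$. Lemma 1(c) gives $(v_k,v'_k,m_k)=\pm(v_j,v'_j,m_j)$ for every $k$. After exchanging the two values in some branches, all these signs are positive.

*Step 2: equal increments are impossible.* Put
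$$u=|v_j|+|v'_j|,\qquad w=\bigl||v_j|-|v'_j|\bigr|,\qquad m=|m_j|.$$
With $s=x_1+\dots+x_6$, identity (8) becomes $\sum_zc_ze^{zs}=0$ for $s=0,\dots,6$. The exponents $m\pm u,\ m\pm w$ have coefficients of one sign, and $-m\pm u,\ -m\pm w$ have coefficients of the other. The product form of (7) gives
$$c_{m+u}\,c_{m-u}=c_{m+w}\,c_{m-w}.\tag{9}$$

The largest exponent occurs once, so the sum is not the zero function of real $s$. By Descartes' rule for exponential sums [17], the number of real zeros is at most the number of sign changes in the coefficients, ordered by exponent. Seven zeros thus force eight distinct exponents with alternating signs. In particular $-m+w>m-w$, and hence $u>w>m>0$.

The seven Vandermonde equations now give $c_z\propto1/\prod_{z'\ne z}(e^z-e^{z'})$. Substitute this into (9), using
$$|e^z-e^{z'}|=2e^{(z+z')/2}\,|\sinh\{(z-z')/2\}|.$$
The exponential factors cancel. So do the hyperbolic sines of $m$, of $(u\pm w)/2$, and of $m+(\pm u\pm w)/2$. What remains is
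$$\sinh^2u\,\sinh(u+m)\sinh(u-m)=\sinh^2w\,\sinh(w+m)\sinh(w-m).$$
This contradicts $u>w>m>0$.

*Step 3: conclusion.* Hence $\ell$ is constant. With $t=e^{2\alpha}$ and $t'=e^{2\alpha'}$, equation (7) reads
$$e^{2\ell}\,\frac{e^{\psi}t+e^{-\psi}}{e^{-\psi}t+e^{\psi}}=\frac{e^{\psi'}t'+e^{-\psi'}}{e^{-\psi'}t'+e^{\psi'}}.$$
Since $\psi\neq0$, clearing denominators gives a nontrivial dependence among $1,t,t',tt'$. By Lemma 1(c), after replacing $(\alpha',\psi')$ by its negative if needed, $\alpha'=\alpha+c$ for a constant $c$.

The two sides are now fractional linear functions of $t$ that agree at three or more points, so they coincide. Comparing zeros and poles gives $\psi=\psi'+c$ and $\psi=\psi'-c$. Thus $c=0$ and $\psi'=\psi$. ∎

**Lemma 4.** *Under (A2), $g'=g$ implies $b'=b$ or $b'=-b$.*

**Proof:** Any $x$ lies in a six-dimensional cube on which $\#a=6$. Discard a null set of outcomes so that $g'=g$ at all 64 points. Each remaining outcome can be paired with one having a different tilt. Lemma 3 gives $b'=\epsilon b$ on the cube for both members of the pair, with $\epsilon=\pm1$.

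The sign is the same for all pairs, because $a'-\epsilon a$ is constant on the cube and $a$ is not. It is the same for all $x$, because $\phi'-\epsilon\phi$ is constant and $\phi$ is not. ∎

**Lemma 5.** *Let $\ell_1,\dots,\ell_K,z$ be additive, let $c_k>0$, and suppose that*
$$\sum_kc_ke^{\ell_k}=e^z\sum_ke^{\ell_k}.$$
*Assume that $\#(\ell_k-\ell_l)\ge3$ for all $k\ne l$. Assume also that the indices can be divided into at most two sets, within each of which $\#(\ell_k-\ell_l)\ge2K-1$ for $k\neq l$. Then $c_1=\dots=c_K$.*

**Proof:** Partition the identity into minimal ones. Each has at most $2K$ terms, so by Lemma 1(a) it contains at most one term from each set on each side. It therefore has at most four terms. Applying Lemma 1(a) again, it has exactly one term from each side.

Hence $c_{\tau(k)}e^{\ell_{\tau(k)}}=e^{z+\ell_k}$ for a permutation $\tau$. Multiplying over $k$ shows that $z$ is constant. Then $\tau$ is the identity and $c_k=e^z$. ∎

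**Lemma 6.** *Let $U,E,U',E'$ be product functions on $\{0,1\}^5$, where $U$ and $U'$ depend on every coordinate. If $(1+U)(1+E)=(1+U')(1+E')$, then $E'(x)\in\{E(x),U(x)\}$ for every $x$.*

**Proof:** The identity $U+E+UE=U'+E'+U'E'$ has six terms, so it splits at some branch. Let $h,q,h',q'$ be the increments there of the logarithms of $U,E,U',E'$, so that $hh'\ne0$. Every group contains terms from both sides. Thus the sets $\{h,q,h+q\}$ and $\{h',q',h'+q'\}$ coincide.

- If $q=0$, this set is $\{0,h\}$, which forces $q'=0$. The group with increment $0$ gives $E=E'$, and hence $U=U'$.
- If $q=h$, the set is $\{h,2h\}$, which forces $q'=h'=h$. The group with increment $2h$ gives $UE=U'E'$.
- Otherwise there are three groups, each equating two terms. Multiplying these equalities gives $(UE)^2=(U'E')^2$.

In every case $UE=U'E'$, and therefore $U+E=U'+E'$. At each $x$, the two pairs are the roots of the same quadratic. ∎

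## S.2 Proof of Theorem 3.1

**Part (i):** Suppose that $g'=g$. By (3), it suffices to show that $\phi'-\phi$ is constant. A constant tilt will be absorbed into the score.

*Case 1: $\phi=0$.* Here $g_k\propto e^{\eta_k}$. Applying (3) to both models gives
$$\sum_ke^{-\phi'_k}e^{\eta_k}=e^{a'-a}\sum_ke^{\eta_k}.$$
By Lemma 5, $\phi'$ is constant.

*Case 2: $\phi$ is nonconstant and $\phi'=0$.* Now $g_k\propto e^{\eta'_k}$, so
$$\sum_ke^{-\phi_k}e^{\eta'_k}=e^{a-a'}\sum_ke^{\eta'_k},\qquad\eta'_k-\eta'_l=\eta_k-\eta_l+\log(\pi_k/\pi_l).$$
Lemma 2 gives $\#a\le2$. If $\#a\le1$, then $\#(\eta'_k-\eta'_l)\ge2K-1$ for all $k\ne l$.

If $\#a=2$, the last part of Lemma 2 shows that $\phi_k+\phi_l$ is the same for all pairs with $\phi_k\ne\phi_l$. Hence $\phi$ takes exactly two values. Pairs with equal tilts have $\#(\eta'_k-\eta'_l)\ge2K$, and all pairs have at least $5-2=3$ active branches.

In either situation Lemma 5 makes $\phi$ constant, so this case cannot occur.

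*Case 3: both tilts are nonconstant and $\max\{\#a,\#a'\}\ge6$.* Lemma 4, applied to $\theta$ or $\theta'$, gives $b'=\pm b$. If $b'=-b$, then $p'_k=p_ke^{b_k}$. Summing over $k$ gives $\sum_ke^{\phi_k}e^{\eta_k}=e^{-a}\sum_ke^{\eta_k}$, which contradicts Lemma 5. Hence $b'=b$.

*Case 4: both tilts are nonconstant and $\#a,\#a'\le5$.* Let $J$ be the union of the active sets of $a$ and $a'$. By Lemma 2, applied in both directions, these sets coincide unless both have size at most two. Thus $|J|\le5$.

The ratios $\rho_k=\pi_k/\pi'_k=p'_k/p_k$ depend only on $x_J$. Split $\eta_k=\eta_k^J+\eta_k^{o}$ into its components inside and outside $J$. Since $p$ and $p'$ sum to one,
$$\sum_k\bigl\{e^{\eta_k^J}(\rho_k-1)\bigr\}\,e^{\eta_k^{o}}=0.\tag{10}$$
If the functions $e^{\eta_k^o}$ are linearly independent, then $\rho_k\equiv1$ and we are done. By Lemma 1(a), they are independent when $\max\{5,2K\}-|J|\ge K-1$. This leaves only $|J|=5$ with $K\in\{2,3\}$ and dependent $e^{\eta_k^o}$.

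Restrict $x_J$ to a five-dimensional cube on which $\#a=5$. By Lemma 2, $\#a'=5$ on this cube as well. We claim that, after relabelling the classes,
$$(\rho_1-1)+E(\rho_2-1)=0\tag{11}$$
for some product function $E$. For $K=2$, this is (10) with the outside branches fixed.

For $K=3$, the functions $e^{\eta_k^o}$ are pairwise nonproportional by (A1). They therefore have a unique linear relation up to scale, with nonzero coefficients $c_k$. Two of these have opposite signs, say $c_1c_2<0$. For each $x_J$, the vector in braces in (10) is a multiple of $c$. This gives (11) with $E=-(c_1/c_2)e^{\eta_2^J-\eta_1^J}$.

Put $U_k=e^{-b_k}$, $U'_k=e^{-b'_k}$ and $E'=E\rho_2/\rho_1$. All are product functions, since $\rho_2/\rho_1=(p'_2/p'_1)/(p_2/p_1)$. Equation (11) gives
$$(1+U_1)(1+E)=(1+U'_1)(1+E'),\qquad(1+U_2)(1+1/E)=(1+U'_2)(1+1/E').$$
By Lemma 6, at any point with $E'\ne E$ we have $E'=U_1$ and $1/E'=U_2$, so $U_1U_2=1$. But $U_1U_2=e^{-2a-\phi_1-\phi_2}$ is nonconstant. Hence $E'=E$ at some point.

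At that point (11) gives $\rho_1=\rho_2=1$, and (10) gives $\rho_3=1$ if $K=3$. Thus $b'_k=b_k$ there for all $k$, and $\phi'-\phi$ is constant.

**Part (ii):** By Lemma 4, an inequivalent parameter with the same $g$ has $b'=-b$. Its density is $f'=f\sigma(b)/\sigma(-b)=fe^b$, which must integrate to one at every $x$. Thus (A3) fails.

Conversely, if (A3) fails, then $(\eta+b,-a,-\phi)$ belongs to the model and has the same $g$. It is inequivalent to $\theta$ because $\phi$ is nonconstant. ∎

## S.3 Proof of Theorem 3.2

**Part (i):** Take features in $\{0,1\}$ and put $s=x_1+\dots+x_{2K-2}$. For $1\le i\le2K$, let $w_i=1/\prod_{j\ne i}|2^i-2^j|$, where $1\le j\le 2K$. A divided difference on $2K$ nodes annihilates polynomials of degree at most $2K-2$, so
$$\sum_{k=1}^Kw_{2k}4^{ks}=2^{-s}\sum_{k=1}^Kw_{2k-1}4^{ks}.\tag{12}$$
Set $e^{\eta'_k}=w_{2k-1}4^{ks}$ and $e^{\phi_k}=w_{2k-1}/w_{2k}$. The $\phi_k$ are distinct, since
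$$w_i/w_{i+1}=(2^i-1)/(2-2^{i+1-2K})$$
increases strictly in $i$.

For an additive $a$ to be chosen, put $a'=a+s\log2$, $\phi'=0$ and $p_k=p'_k\,\sigma(a')/\sigma(a+\phi_k)$. By (12),
$$\sum_kp_k=\sigma(a')(1+e^{-a}2^{-s})=1.$$
The two models thus have the same observed law, although only one has a constant tilt. It remains to make the log odds of $p$ additive.

For $K\ge3$, take $a=x_{2K-1}$. Every log odds is then additive. It has $2K-1$ active branches, because $\sigma(a+\phi_k)/\sigma(a+\phi_l)$ is strictly monotone in $a$.

For $K=2$, take $a=x_3+x_4-1-(\phi_1+\phi_2)/2$. Then $\log(\pi_2/\pi_1)=2\psi-L_\psi(\alpha)$ with $\alpha=(x_3+x_4-1)/2\in\{0,\pm\frac12\}$. By oddness, $L_\psi(\alpha)=2L_\psi(\frac12)\alpha$, and $L_\psi(\frac12)\neq0$. The log odds is therefore additive with four active branches.

**Part (ii):** We first find a nontrivial solution of (6) on five branches. For $s\in\{-2,\dots,2\}$, put $\alpha_s=(s-2)\log3$ and
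$$F_\varepsilon(s)=\varepsilon^{-1}\bigl\{L_\varepsilon(\alpha_s)-\log(1+\varepsilon Pw^s)+\log(1+\varepsilon Qw^{-s})\bigr\}.$$
This extends smoothly to $F_0(s)=2\tanh\alpha_s-Pw^s+Qw^{-s}$.

The centred second differences of $2\tanh\alpha_s=2-4/(1+9^{s-2})$ are, to three decimals,
$$(\delta_{-1},\delta_0,\delta_1)=(0.038,\ 0.308,\ 1.249).$$
In particular, $\delta_{-1}+\delta_1>2\delta_0$ and $\delta_0^2>\delta_{-1}\delta_1$.

The function $F_0$ is affine exactly when $\delta_s=\kappa(Pw^s-Qw^{-s})$ for $s=-1,0,1$, where $\kappa=w+w^{-1}-2$. This system is solved by taking $w>1$ with $w+w^{-1}=(\delta_{-1}+\delta_1)/\delta_0$, and
$$\kappa P=\frac{\delta_1-\delta_0/w}{w-w^{-1}}>0,\qquad\kappa^2PQ=\frac{\delta_0^2-\delta_{-1}\delta_1}{(w-w^{-1})^2}>0.$$
These formulas are a smooth local inverse of the map $(P,Q,w)\mapsto\delta$, so its Jacobian is nonsingular. By the implicit function theorem, for each small $\varepsilon>0$ there are nearby $P,Q,w$ for which $F_\varepsilon$ is affine.

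On $\{\pm1\}^5$, put $s=(x_1+\dots+x_4)/2$ and
$$\alpha=(s-2x_5)\log3,\qquad\psi=\varepsilon,$$
$$\alpha'=\tfrac14x_5\log(Q/P)-\tfrac12s\log w,\qquad e^{-2\psi'}=\varepsilon\sqrt{PQ}.$$
We have
$$L_{\psi'}(\alpha')=2\alpha'+\log(1+e^{-2\alpha'-2\psi'})-\log(1+e^{2\alpha'-2\psi'}).$$
Hence $L_\psi(\alpha)-L_{\psi'}(\alpha')=\varepsilon F_\varepsilon(s)-2\alpha'$ when $x_5=1$, and this has the form $c_0+c_1s$. By oddness, the difference equals $c_0x_5+c_1s$ on the whole cube. Thus (6) holds.

We now build the outcome model. Let $b_\pm=2(\alpha\pm\psi)$, $b'_\pm=2(\alpha'\pm\psi')$ and $\rho_\pm=\sigma(b_\pm)/\sigma(b'_\pm)$. By (6), $\rho_+/\rho_-$ is a product function. As $\varepsilon\to0$, we have $\psi'\to\infty$ while $\alpha'$ stays bounded. For small $\varepsilon$, therefore, $\rho_+<1<\rho_-$ everywhere, and $O=(\rho_--1)/(1-\rho_+)$ is positive.

Let $d_H$ be the Hamming distance. The matrix $(\zeta^{d_H(x,\xi)})_{x,\xi}$ tends to the identity as $\zeta\to0$. For small $\zeta>0$ we can therefore write
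$$O(x)=\sum_{\xi\in\{\pm1\}^5}c_\xi\,\zeta^{d_H(x,\xi)},\qquad c_\xi>0.$$
Take one class with unnormalized weight $1$ and response logit $b_-$. Take 32 further classes with weights $c_\xi\zeta^{d_H(x,\xi)}$ and response logit $b_+$. All weights are product functions.

Multiply each class probability by the corresponding $\rho_\pm$. The results sum to one, since $\rho_-+O\rho_+=1+O$, and their log odds are additive. With response logits $b'_\pm$, they form an inequivalent model with the same $g$.

Finally, $\#a=5$ and the tilt is nonconstant. Condition (A3) holds because $b_\pm<0$ at the point where $\alpha=-4\log3$. ∎

## S.4 Proof of Theorem 3.4

On $\{0,1\}^6$, a normalized parameter is a finite-dimensional vector $\vartheta$, and the map $\Gamma:\vartheta\mapsto g$ is smooth.

*Step 1: under (A2), the derivative of $\Gamma$ is injective.* Let dots denote derivatives in a direction with $\dot g=0$, and take two classes with $\psi\ne0$. By (5),
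$$\ell=\frac{\dot\alpha\sinh2\psi+\dot\psi\sinh2\alpha}{\cosh2\alpha+\cosh2\psi}$$
is additive. With $t=e^{2\alpha}$, this gives $\ell_1t+\ell_0+\ell_{-1}t^{-1}=0$ for the additive functions
$$\ell_1=\dot\psi-\ell,\qquad\ell_{-1}=-\dot\psi-\ell,\qquad\ell_0=2(\dot\alpha\sinh2\psi-\ell\cosh2\psi).$$

Let $\tau_j\ne1$ be the factor by which $t$ changes in branch $j$. Consider the operators $F\mapsto F|_{x_j=1}-\tau_j^kF|_{x_j=0}$. Two of them, with the same $k$ and different branches, annihilate $\ell_kt^k$. On $\ell_it^i$ with $i\ne k$, each multiplies the additive factor by a nonzero constant and adds a constant.

Using four branches, we can therefore remove any two of the three terms. The surviving $\ell_i$ must be inactive in the other two branches. The choice of branches is arbitrary, so all $\ell_i$ are constant. They are zero because $t$ takes at least three values. Hence $\dot\psi=0$ and $\dot\alpha=0$.

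Every class belongs to such a pair. So $\dot b_k=0$ for all $k$, then $\dot p=0$, and finally $\dot\vartheta=0$.

*Step 2: a uniform bound on cubes.* For $c>0$, let $T_c$ be the compact set of cube parameters that are bounded by $B$, have tilt $\phi$, have all six increments of $a$ at least $c$ in absolute value, and satisfy $|\sum_kp_ke^{b_k}-1|\ge c$ at the origin. We claim that
$$|\vartheta'-\vartheta|\le C_c\,|\Gamma(\vartheta')-\Gamma(\vartheta)|\tag{13}$$
for all $\vartheta\in T_c$ and all $\vartheta'$ bounded by $B$.

Otherwise, take convergent sequences along which $|\Gamma(\vartheta')-\Gamma(\vartheta)|/|\vartheta'-\vartheta|\to0$. Their limits have the same observed law, so they coincide by Theorem 3.1(ii). A subsequence of the normalized differences then converges to a unit vector in the kernel of the derivative, contradicting Step 1.

*Step 3: averaging.* Draw $X$ and $\tilde X$ independently from $\mu$. Form a cube with origin $X$ by replacing any subset of the six given coordinates by those of $\tilde X$. Each of its 64 points has law $\mu$.

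By the hypotheses, for some $c>0$ the restriction of $\theta$ to this cube lies in $T_c$ with probability $q>0$. Squaring (13) and taking expectations gives
$$q\,|\phi'-\phi|^2\le64\,C_c^2\,\|g'-g\|^2.$$

On $\Theta_B$, all $g_k$ and $1-\sum_kg_k$ are bounded away from zero. By (3), $(p,\pi)$ is then a Lipschitz function of $(g,\phi)$ at each $x$, with a constant depending only on $B$ and $K$. Combining this with the last display proves the theorem. ∎
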